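# A Short Proof of the Bias and Variance Bounds for Regularized Wiener Deblurring, With a Corrected Bias Remainder

Claude

*Autonomous unpublished manuscript*

***Abstract*—Katkovnik, Egiazarian, and Astola stated pointwise bias and variance bounds for a deblurring estimate whose Wiener filter is built from a reference image. We give a short proof in their integral model, for smooth images and polynomially decaying spectra. If the reference is the true image, or the regularized inverse estimate at the same scale, the Wiener stage is a Lipschitz map at each frequency. This gives both bounds with no relation among the small parameters, but with a different bias remainder. The change is necessary: we show that the published remainder is false and that our exponent of the Wiener parameter is best possible. For the spatially adaptive reference, we prove the published bounds when the Wiener parameter is smaller than an explicit, large power of the sampling interval.**

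***Index Terms*—Deblurring, empirical Wiener filter, Gaussian Poincaré inequality, local polynomial approximation (LPA), nonparametric regression.**

## I. INTRODUCTION

Consider an image $y$ that is blurred by a known point spread function (PSF) $v$, sampled with step $\Delta$, and observed in white Gaussian noise of variance $\sigma^2$. Division by the Fourier transform of $v$ amplifies the noise, so inversion must be combined with smoothing. The method of [1] does this in two stages. A regularized inverse (RI), with parameter $\varepsilon_1$, produces a reference image. A regularized Wiener inverse (RWI), with parameter $\varepsilon_2$, then uses the spectrum of this reference in place of the unknown one. Both stages smooth with LPA kernels, whose scales can be chosen by the intersection of confidence intervals (ICI) rule.

The main theoretical result [1, Proposition 1] concerns the error $e(x)$ of the RWI estimate with a kernel of order $m$ and scale $h$. For small $\Delta$, $h$, $\Delta/h$, $\Delta/h^{\alpha+1}$, $\sigma$, $\varepsilon_1$, $\varepsilon_2$, it asserts that

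$$|E\{e(x)\}|\le \tilde m_e(x,h)+o(h^{m+1})+o(\varepsilon_2^2),\tag{1}$$

$$\operatorname{var}\{e(x)\}\le d_p\,\sigma^2\Delta^2h^{-2\alpha-2}+o(\Delta^2h^{-2\alpha-2}).\tag{2}$$

Here $\alpha$ is the decay exponent of the PSF spectrum. The quantities $\tilde m_e$ and $d_p$ are recalled in Section III.

For linear deconvolution, bounds of this type are classical; see [2], which also treats adaptive scales. The ICI rule goes back to [3]. The difficulty in (1) and (2) is that the Wiener gain depends on the data it filters. Such empirical Wiener filters appear in [4] for denoising and in [5] for deblurring. Weiss and Nadler [6] iterate the construction and derive approximate risk formulas, frequency by frequency, for its limit. The scalar map used below has the form of the first step of their iteration.

The only argument for (1) and (2) known to us is the outline in [1, Appendix]. It expands the estimate in the error of the reference and discards all but the leading term. The remaining integrals are then estimated using two-sided bounds on both spectra.

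Our proof makes no expansion in the reference error. It needs no lower bound on the image spectrum and no power upper bound on the PSF spectrum. The variance follows from a Lipschitz constant and the Gaussian Poincaré inequality [7]. The bias follows from the symmetry of the noise, together with the standard Taylor estimate of the smoothing error that is also used in [1].

The statement itself needs a correction, since (1) is false when the parameters tend to zero independently. Under the smoothness and decay assumptions of Section III, we prove the following in the integral model of [1].

1) If the reference is the true image or the RI estimate at scale $h$, then (2) holds as stated. So does (1), once $o(\varepsilon_2^2)$ is replaced by an explicit remainder.
2) If the reference is the ICI-adaptive RI estimate, both bounds hold provided that $\varepsilon_2=o(\Delta^p)$ for an explicit $p$.
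3) Without a restriction on the parameters, (1) fails for all three references.

Section II defines the estimates, Section III states the bounds, and Section IV gives the counterexample. The proofs are in the Appendix.

## II. DEBLURRING ESTIMATES

### A. Observations

As in [1, Sec. III], the frequency $\lambda\in\mathbb R^2$ is continuous. Capital letters denote integral Fourier transforms, e.g., $Y(\lambda)=\int y(u)e^{-2\pi i\langle\lambda,u\rangle}du$. The data are

$$Z(\lambda)=V(\lambda)Y(\lambda)+\eta(\lambda).$$

A nonlinear filter requires $\eta(\lambda)$ to be a function. We therefore take it to be the transform of white noise on the image frame $Q=[-1/2,1/2]^2$:

$$\eta(\lambda)=\sigma\Delta\sum_{j\ge0}\xi_jX_j(\lambda).$$

The $\xi_j$ are independent standard Gaussian variables. The $X_j$ are the transforms of a real orthonormal basis of $L^2(Q)$ whose first element is the constant $1$. Thus the $X_j$ are orthonormal in $L^2(\mathbb R^2)$, and $E|\eta(\lambda)|^2=\sigma^2\Delta^2$. The averages of the noise over the $n=\Delta^{-2}$ pixels are independent and have variance $\sigma^2$.

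### B. RWI Estimate and Reference Signals

Let $g$ be the LPA kernel and $P$ the spectrum of the reference. The RWI estimate [1, (8), (27)] is

$$\hat y(x)=\int M(\lambda)W(\lambda)Z(\lambda)\,d\lambda,\tag{3}$$

where

$$M(\lambda)=\frac{G(h\lambda)}{V(\lambda)}e^{2\pi i\langle\lambda,x\rangle},\qquad W=\frac{|VP|^2}{|VP|^2+\sigma^2\varepsilon_2^2}.$$

Its error is $e(x)=y(x)-\hat y(x)$. We consider three references.

1) *Exact reference:* $P=Y$. This is the case evaluated in [1, Appendix].
2) *Fixed-scale RI reference:* $P(\lambda)=V(-\lambda)G(h\lambda)Z(\lambda)/(|V(\lambda)|^2+\varepsilon_1^2)$. This is [1, (7)], computed from the same data.
3) *Adaptive RI reference:* $P$ is the transform of the image produced by the RI stage of [1, Sec. II-D], taken constant on pixels and zero outside $Q$.

In the third case, RI estimates at finitely many scales are computed from the noisy pixel values by circular convolution. The discrete PSF and LPA kernels have unit sum. At each pixel, the ICI rule selects the largest scale up to which the confidence intervals have a common point. Their widths do not depend on the data. Estimates from several directions may then be averaged, with nonnegative weights that have unit sum and depend only on the selected scales.

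### C. Idea of the Proof

For the fixed-scale reference, at every frequency with $G(h\lambda)\ne0$,

$$WZ=\varphi_t(Z),\qquad \varphi_t(z)=\frac{|z|^2z}{|z|^2+t},\qquad \sqrt t=\frac{\sigma\varepsilon_2}{|G(h\lambda)|}\Big(1+\frac{\varepsilon_1^2}{|V|^2}\Big).\tag{4}$$

The number $t$ is not random, and the Lipschitz constant of $\varphi_t$ is $9/8$ for every $t$. It is therefore unnecessary to know whether the reference is accurate.

## III. ASYMPTOTIC THEORY

The functions $y$, $v$, $g$ are real and integrable, and satisfy the following conditions.

1) The derivatives of $y$ of order $m+1$ are bounded and Hölder continuous with exponent $\rho\in(0,1]$.
2) For some positive $\alpha,A,c_1,\underline c_0$, we have $|V|\ge c_1$ on $\|\lambda\|\le A$ and $|V|\ge\underline c_0\|\lambda\|^{-\alpha}$ on $\|\lambda\|>A$.
3) The kernel satisfies $\int g(u)u^kdu=\delta_{|k|,0}$ for $|k|\le m$, and
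$$\int|g(u)|(1+\|u\|)^{m+2}du<\infty,\qquad \int|G(\lambda)|\,\|\lambda\|^{2\alpha}d\lambda<\infty.$$
4) For some $\beta>2$, we have $|Y|\le\bar d_0\|\lambda\|^{-\beta}$ on $\|\lambda\|>A$.

These conditions are taken from [1]. There the integrability requirements and the absolute moments of $g$ are implicit; the latter are finite for windows of bounded support. We drop the assumptions $|V|\le\bar c_0\|\lambda\|^{-\alpha}$ and $|Y|\ge\underline d_0\|\lambda\|^{-\beta}$ of [1], as well as $\int|Y|\,\|\lambda\|^{2\alpha}d\lambda<\infty$. The last two together force $\beta>2\alpha+2$.

The parameters $h,\Delta,\sigma,\varepsilon_1,\varepsilon_2$ lie in $(0,1]$. Positive constants $C,c$ do not depend on them or on $x$. Put

$$\tilde m_e(x,h)=h^{m+1}\max_{|k|=m+1}|y^{(k)}(x)|\sum_{|k|=m+1}\frac1{k!}\Big|\int g(u)u^kdu\Big|,$$

$$d=\underline c_0^{-2}\int|G|^2\|\lambda\|^{2\alpha}d\lambda,\qquad \bar\sigma^2(h)=\sigma^2\Delta^2\big(d\,h^{-2\alpha-2}+C\big).$$

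***Proposition 1:*** Let 1)–4) hold, and let the reference be exact or fixed-scale. For all values of the parameters,

$$|E\{e(x)\}|\le\tilde m_e(x,h)+Ch^{m+1+\rho}+C\mu,\qquad \mu=(\sigma\varepsilon_2)^{\frac{\beta-2}{\alpha+\beta}}+\varepsilon_1^{\frac{\beta-2}{\alpha}},\tag{5}$$

$$\operatorname{var}\{e(x)\}\le\kappa^2\bar\sigma^2(h).\tag{6}$$

For the exact reference, $\kappa=1$ and the term with $\varepsilon_1$ is absent. For the fixed-scale reference, $\kappa=9/8$.

Bound (5) gives (1) whenever $\mu=o(h^{m+1})$. It is remarked in [1] that convergence requires rapidly vanishing regularization parameters, and this condition makes the remark precise.

Bound (6) gives (2) for both references in the asymptotics of [1], where $\sigma\to0$ and the remainder of (2) absorbs any fixed factor. It says more, because its own remainder retains the factor $\sigma^2$. To compare the constants for fixed $\sigma$, recall that

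$$d_p=\frac{\bar c_0^2\bar d_0^4\,B_{G,\alpha}^2}{(\underline c_0^2\underline d_0^2+\sigma^2\varepsilon_2^2A^{2\alpha+2\beta})^2}.$$

Here $B_{G,\alpha}^2$ should be read as $\int|G|^2\|\lambda\|^{2\alpha}d\lambda$, the integral that arises in [1, (33)]. The version with $|G|$ in [1, (19)] is at least as large when $|G|\le1$. Since $\bar c_0\ge\underline c_0$ and $\bar d_0\ge\underline d_0$, we have $d\le(1+o(1))d_p$ as $\varepsilon_2\to0$. Thus, for fixed $\sigma$, the exact reference attains the published constant, and the fixed-scale reference loses at most a factor $81/64$.

The adaptive reference is a discontinuous function of the data and requires a separate argument.

***Proposition 2:*** Let 1)–4) hold, let the reference be adaptive, and let $\varepsilon_2\le\Delta$. For any ICI threshold and any finite set of scales,

$$|E\{e(x)\}|\le\tilde m_e(x,h)+Ch^{m+1+\rho}+r,\qquad \sqrt{\operatorname{var}\{e(x)\}}\le\bar\sigma(h)+r,$$

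where $r=Ch^{-2\alpha-2}(\varepsilon_2/\Delta)^{\alpha/(9\alpha+10)}$. In particular, suppose that $h\to0$, $\Delta\le h$, and

$$\varepsilon_2=o(\Delta^p),\qquad p=1+(m+2\alpha+3)(9\alpha+10)/\alpha.\tag{7}$$

Then (1) and (2) hold with $d$ in place of $d_p$, whether or not $\sigma\to0$.

Balancing the main terms gives the scale $h=\Delta^{1/(m+\alpha+2)}$ and the rate of [1, (26)],

$$E\{e^2(x)\}=O\big(n^{-(m+1)/(m+\alpha+2)}\big).$$

This rate holds under $\mu=O(h^{m+1})$ for the first two references, and under (7) for the third.

## IV. A COUNTEREXAMPLE

For the exact reference, the inequality $1-W\le\sigma^2\varepsilon_2^2/|VY|^2$ suggests the remainder in (1). However, the resulting coefficient $\int|G(h\lambda)|\,|V|^{-2}|Y|^{-1}d\lambda$ is unbounded as $h\to0$. The following example shows that no better estimate can rescue (1).

Take $m=0$, $g(u)=e^{-\pi\|u\|^2}$, and

$$V=(1+\|\lambda\|^2)^{-\alpha/2},\qquad Y=(1+\|\lambda\|^2)^{-\beta/2},\qquad \alpha>2,\quad\beta>2\alpha+2.$$

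Then $v$ and $y$ are continuous integrable Bessel kernels, all assumptions of [1] hold, and $\tilde m_e=0$. For the adaptive reference, use a fixed number of scales and directions, and nonnegative discrete LPA kernels.

***Proposition 3:*** In this example, let $\Delta\le\varepsilon_2/2$. Then

$$E\{e(0)\}\ge c\,b-C\sigma\Delta h^{-\alpha-2},\tag{8}$$

where $b=(\sigma\varepsilon_2)^{(\beta-2)/(\alpha+\beta)}$ for the exact and fixed-scale references, and $b=(\sigma\varepsilon_1\varepsilon_2)^{(\beta-2)/(\alpha+1)}$ for the adaptive one.

Since $h$, $\varepsilon_1$, and then $\Delta$ can be taken arbitrarily small, the exponent of $\sigma\varepsilon_2$ in (5) cannot be increased.

Now choose $\alpha=4$ and $\beta=11$, and let $\varepsilon_2\to0$ through reciprocals of integers, with

$$\sigma=\varepsilon_1=1/\ln(1/\varepsilon_2),\qquad h=\varepsilon_2^2,\qquad\Delta=\varepsilon_2^{14}.$$

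Every quantity required to be small in [1] tends to zero. The right side of (1) and the last term of (8) are both $o(\varepsilon_2^2)$. But $b$ equals $(\sigma\varepsilon_2)^{3/5}$ or $(\sigma^2\varepsilon_2)^{9/5}$, so $E\{e(0)\}/\varepsilon_2^2\to\infty$. Hence (1) fails for each reference, even with $O(\varepsilon_2^2)$ in place of $o(\varepsilon_2^2)$.

## V. CONCLUSION

For the exact and fixed-scale references, the bounds of [1], with a necessary correction to the bias remainder, follow from elementary properties of one scalar map.

The result for the adaptive reference is less complete. Some restriction is needed for (1), but (7) is very strong and we do not claim that it is sharp. We have not decided whether (2) holds for this reference without a restriction. Finally, our results concern the integral model, as does the proposition in [1]. The proof of Proposition 2 does not extend to a Wiener stage computed at integer frequencies only, because $X_0$ vanishes at all of them except the origin.

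## APPENDIX

We use one external result, the Gaussian Poincaré inequality [7, Sec. 3.7]: *if $F:\mathbb R^N\to\mathbb R$ is Lipschitz with constant $\ell$ and $\xi$ is a standard Gaussian vector, then $\operatorname{var}F(\xi)\le\ell^2$.* The same bound holds for a square-integrable function of $\xi_0,\xi_1,\dots$ that is $\ell$-Lipschitz in every finite set of coordinates. Indeed, apply the inequality to $E\{F\mid\xi_0,\dots,\xi_N\}$, which tends to $F$ in mean square.

The functions $G,V,Y$ are bounded, and $1/|V|\le C\max(1,\|\lambda\|)^\alpha$. By 3), $M$ is integrable and square integrable. Since $0\le W\le1$, the estimate (3) has finite variance and expectations may be taken under the integral. The estimate is real by conjugate symmetry.

*Proof of Proposition 1:* Let $y_h(x)=\int g(u)y(x-hu)du=\int MVY\,d\lambda$. Then

$$e(x)=y(x)-y_h(x)-\int M\eta\,d\lambda+R,\qquad R=\int M(1-W)Z\,d\lambda.\tag{9}$$

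Taylor's formula, 1), and the moment conditions in 3) give

$$|y(x)-y_h(x)|\le\tilde m_e(x,h)+Ch^{m+1+\rho}.\tag{10}$$

Condition 2) and the substitution $\lambda\mapsto\lambda/h$ give

$$\sigma^2\Delta^2\int|M|^2d\lambda\le\sigma^2\Delta^2\Big(C+\underline c_0^{-2}\int|G(h\lambda)|^2\|\lambda\|^{2\alpha}d\lambda\Big)=\bar\sigma^2(h).\tag{11}$$

Regard $\varphi_t$ as a map of $\mathbb R^2$, and put $q=|z|^2/(|z|^2+t)$. Its Jacobian is symmetric, with eigenvalues $q$ and $q(3-2q)$, both in $[0,9/8]$. Hence $\varphi_t$ is $9/8$-Lipschitz, and

$$\psi_t(z)=z-\varphi_t(z)=\frac{tz}{|z|^2+t}$$

is $1$-Lipschitz. Also, $\psi_t$ is odd and $|\psi_t|\le\sqrt t/2$.

Consider the variance. Adding a finitely supported vector $a$ to $(\xi_j)$ changes $Z$ by a function of $L^2$ norm $\sigma\Delta\|a\|$. At each frequency with $M\ne0$, the change in $WZ$ is at most $\kappa$ times the change in $Z$. This follows from (4) for the fixed-scale reference, and from the fact that $W\in[0,1]$ is not random for the exact one. By the Cauchy–Schwarz inequality and (11), $\hat y(x)$ changes by at most $\kappa\bar\sigma(h)\|a\|$. The Poincaré inequality gives (6).

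For the bias, it remains by (9) and (10) to bound $E\{R\}$. For the fixed-scale reference, $(1-W)Z=\psi_t(Z)$. Since $\eta$ is symmetric, $E\psi_t(\eta)=0$, and therefore

$$|E\psi_t(Z)|=|E\{\psi_t(VY+\eta)-\psi_t(\eta)\}|\le|VY|.$$

We also have $|E\psi_t(Z)|\le\sqrt t/2$. Multiplying by $|M|$ and using (4), we obtain

$$|E\{R\}|\le C\int\min\Big\{|Y|,\ \frac{\sigma\varepsilon_2}{|V|}\Big(1+\frac{\varepsilon_1^2}{|V|^2}\Big)\Big\}d\lambda.\tag{12}$$

For the exact reference, $E\{(1-W)Z\}=\psi_t(VY)$ with $\sqrt t=\sigma\varepsilon_2$, so (12) holds with $\varepsilon_1=0$.

Take $K=\min\{(\sigma\varepsilon_2)^{-1/(\alpha+\beta)},\varepsilon_1^{-1/\alpha}\}\ge1$. On $\|\lambda\|\le K$, use the second entry of the minimum in (12), noting that $\varepsilon_1/|V|\le C$ there. Elsewhere use the first entry. Then

$$|E\{R\}|\le C(\sigma\varepsilon_2K^{\alpha+2}+K^{2-\beta})\le CK^{2-\beta}\le C\mu.$$

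This proves (5). $\square$

*Proof of Proposition 2:* The variance argument above, with $W=1$, gives $\operatorname{var}\int M\eta\,d\lambda\le\bar\sigma^2(h)$. By (9) and (10), it suffices to show that $(E R^2)^{1/2}\le r$.

The variable $\xi_0$ adds the same number $\sigma\Delta\xi_0$ to every pixel value. It therefore shifts all the RI estimates and their confidence intervals by $\sigma\Delta\xi_0/(1+\varepsilon_1^2)$, and leaves the selected scales unchanged. Consequently,

$$VP=a+b\,\xi_0,\qquad b=\frac{\sigma\Delta\,VX_0}{1+\varepsilon_1^2},\qquad X_0(\lambda)=\frac{\sin\pi\lambda_1}{\pi\lambda_1}\,\frac{\sin\pi\lambda_2}{\pi\lambda_2},$$

where $a=a(\lambda)$ is independent of $\xi_0$. Condition on $a$, and bound the density of $\xi_0$ by $1$. Since $|a+bu|\ge|b|\,|u+\operatorname{Re}(a/b)|$ for real $u$, we get, for almost every $\lambda$,

$$E\{1-W\}\le\int_{-\infty}^{\infty}\frac{\sigma^2\varepsilon_2^2\,du}{\sigma^2\varepsilon_2^2+|b|^2u^2}=\frac{\pi\sigma\varepsilon_2}{|b|}\le\frac{2\pi\varepsilon_2}{\Delta|VX_0|}.\tag{13}$$

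We have $(1-W)^4\le1-W$ and $E|Z|^4\le C$. The Minkowski and Cauchy–Schwarz inequalities thus give

$$(ER^2)^{1/2}\le C\int|M|\,(E\{1-W\})^{1/4}d\lambda.$$

Let $K\ge1$. On $\|\lambda\|\le K$, use (13) and $\int_{-K}^K|\pi u/\sin\pi u|^{1/4}du\le CK^{5/4}$. Elsewhere use $1-W\le1$ and $|M|\le CK^{-\alpha}|G(h\lambda)|\,\|\lambda\|^{2\alpha}$. By 3),

$$(ER^2)^{1/2}\le C(\varepsilon_2/\Delta)^{1/4}K^{(5\alpha+10)/4}+CK^{-\alpha}h^{-2\alpha-2}.$$

With $K=(\Delta/\varepsilon_2)^{1/(9\alpha+10)}$, the first term equals $CK^{-\alpha}$, and the required bound follows.

Under (7) and $\Delta\le h$, we have $r=o(\Delta^{m+1})$. This is both $o(h^{m+1})$ and $o(\Delta h^{-\alpha-1})$, which gives the last assertion. $\square$

*Proof of Proposition 3:* At $x=0$,

$$e(0)=\int\{1-G(h\lambda)W\}Y\,d\lambda-\int MW\eta\,d\lambda.$$

Here $Y>0$, $0<G\le1$, and $\int|M|\,d\lambda\le Ch^{-\alpha-2}$. Hence, for every $K\ge1$,

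$$E\{e(0)\}\ge\int_{\|\lambda\|>K}(1-E\{W\})Y\,d\lambda-C\sigma\Delta h^{-\alpha-2}.$$

Moreover, $\int_{\|\lambda\|>K}Y\,d\lambda\ge cK^{2-\beta}$ and $W\le|VP|^2/(\sigma\varepsilon_2)^2$.

For the exact and fixed-scale references, $E|VP|^2\le|VY|^2+\sigma^2\Delta^2$. Take $K=(2/(\sigma\varepsilon_2))^{1/(\alpha+\beta)}$. Then $E\{W\}\le1/2$ on $\|\lambda\|>K$, and (8) follows.

For the adaptive reference, each discrete RI filter has gain at most $1/(2\varepsilon_1)$. At each pixel, the reference is a convex combination of a fixed number of their outputs. The pixel data have bounded second moments, so Parseval's identity gives $E\int|P|^2d\lambda\le C\varepsilon_1^{-2}$. Therefore,

$$\int_{\|\lambda\|>K}E\{W\}\,Y\,d\lambda\le C(\sigma\varepsilon_1\varepsilon_2)^{-2}K^{-2\alpha-\beta}.$$

Take $K$ to be a sufficiently large constant multiple of $(\sigma\varepsilon_1\varepsilon_2)^{-1/(\alpha+1)}$. The right side is then at most half of $\int_{\|\lambda\|>K}Y\,d\lambda$, and (8) follows again. $\square$
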